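\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hsp}{\mathcal{H}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\bk}{\bar{k}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\hq}{\hat{q}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Pol}{\mathrm{Pol}_2}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Exact Type-II Error Rates for the Kernel Normality Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
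\maketitle

\begin{abstract}
The normality test of Kellner and Celisse compares a sample from a separable Hilbert space with a fitted Gaussian distribution through the Maximum Mean Discrepancy (MMD). We replace their upper bound on its Type-II error by sharp results. We first prove a bound that holds for every sample size and every alternative $P$, with no moment or independence assumption. It yields the exponent $\inf_Q\KL(Q,P)$, where $Q$ ranges over the null family, and no test has a larger one. When the test is calibrated by $B$ parametric bootstrap replications, we also determine the next term of the logarithm of the error. It has order $\sqrt n+n/B$, with explicit constants, if $P$ is a Gaussian distribution tilted by a function of the reproducing kernel Hilbert space. It has larger order for all other atomless alternatives with a finite exponent. Finally, we show that the fast bootstrap can have a Type-II error that decays only polynomially, and that capping its critical value restores the optimal exponent.
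\end{abstract}

\tableofcontents

\section{Introduction}

Curves, strings and images are commonly analysed as points of a Hilbert space, either directly or after a kernel embedding, and many methods model these points as Gaussian. To check this assumption, Kellner and Celisse \cite{KC} measure the Maximum Mean Discrepancy (MMD, \cite{Gretton}) between the empirical distribution and a fitted Gaussian distribution. The critical value is obtained from $B$ bootstrap replications.

Their main result \cite[Theorem 5.1]{KC} bounds the Type-II error $\beta_n(P)$ at a fixed alternative $P$ by
\begin{equation}\label{eq.KC}
\exp\left(-\frac{n\,(\Delta-q/(n\Delta))^2}{2m_P^2+Cm_PM^{1/2}(\Delta^2-q/n)}\right)f(\alpha,B,M,\Delta).
\end{equation}
Here $\Delta$ is the population discrepancy, $m_P^2$ the variance of the linearized statistic, $M$ a bound on the kernel and $q$ the mean of the critical value. The critical value is assumed to be independent of the statistic, and the factor $f$ contains unspecified $o(1)$ terms. This leaves open both the true rate of decay and its dependence on $B$.

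Later work on kernel tests with estimated parameters has dealt mainly with limit distributions, consistency and bootstrap validity \cite{MN,HJ,Key,Brueck,Ebner}. Sharp error rates are known in simpler settings. For a \emph{simple} null hypothesis $Q$ on a locally compact space, Zhu et al.\ \cite{Zhu} proved that MMD tests reach the Chernoff--Stein exponent $\KL(Q,P)$. This property is a form of Hodges--Lehmann optimality, and it is classically derived from a large deviation principle and lower semicontinuity \cite{KK,CO}. For a simple null hypothesis on a \emph{finite} alphabet, Harsha, Ravi and Koch \cite{HRK} found the term of order $\sqrt n$ in $\log\beta_n(P)$ for divergence tests with a deterministic threshold. In their two-sample sequel \cite{HRK2}, they point out the difficulty of going beyond finite alphabets.

In the normality test, the sample space and the nuisance parameter may both be infinite-dimensional, the null family is not convex, and the critical value is random. Our contribution is to determine the Type-II error in this setting. Let $K(P)$ be the smallest Kullback--Leibler divergence from a null distribution to $P$.
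\begin{itemize}
\item We prove a finite-sample, dimension-free bound for every alternative (Theorem~\ref{th.bound}). It gives the exponent $K(P)$, which is the best possible (Theorem~\ref{th.exponent}).
\item For the parametric bootstrap, we find the exact asymptotics of $\log\beta_n(P)+nK(P)$ on the scale $\sqrt n+n/B$ (Theorem~\ref{th.second}). There is a transition at $B\asymp\sqrt n$. This is the main result of the paper.
\item We show that the exponential decay suggested by \eqref{eq.KC} can fail for the fast bootstrap of \cite{KC} (Proposition~\ref{prop.fast}). A cap on the critical value repairs it at no computational cost.
\end{itemize}
The upper bounds rest on a quantitative form of the Dupuis--Ellis proof of Sanov's theorem \cite{DE}, in the spirit of mean-field bounds such as \cite{Augeri}. It is applied twice: to the kernel embedding of the sample, and then to its first two moments.

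Sections~\ref{sec.framework} and~\ref{sec.mmd} fix the notation. Section~\ref{sec.test} recalls the test and gives the estimates we need under the null hypothesis. The results on the Type-II error are in Section~\ref{sec.perf}, and the proofs are in Appendix~\ref{app}.

\section{Framework}\label{sec.framework}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with distribution $P$ on a separable real Hilbert space $\hsp$, and let $\hat P$ be their empirical distribution. We write $Rg=\int g\,dR$. The Kullback--Leibler divergence is $\KL(R,P)=R\log(dR/dP)$ if $R\ll P$, and $+\infty$ otherwise.

Let $\Theta$ be the set of pairs $\theta=(m,\Sigma)$, where $m\in\hsp$ and $\Sigma$ is a nonnegative self-adjoint trace-class operator. The corresponding Gaussian distribution is $\Nor(\theta)$, and it may be degenerate. For $h\in\hsp$ and $A$ self-adjoint and trace-class, set
\[
\|(h,A)\|^2=\|h\|^2+\|A\|_{HS}^2+(\Tr A)^2 .
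\]
The completion of these pairs is a separable Hilbert space $\mathcal E$, and $\Theta$ carries the induced metric.\footnote{The trace term is needed in infinite dimension, where $\det(I+\Sigma)$ is not continuous for the Hilbert--Schmidt norm.}

Given $\Theta_0\subseteq\Theta$, the null hypothesis is $\mathbf H_0:P\in\mathcal P_0=\{\Nor(\theta):\theta\in\Theta_0\}$. The level $\alpha\in(0,1)$ is fixed.

\section{The Maximum Mean Discrepancy}\label{sec.mmd}

Let $\bk$ be a continuous positive semi-definite kernel on $\hsp$, with reproducing kernel Hilbert space (RKHS) $H(\bk)$. The embedding of a distribution $R$ is $\bmu_R=\int\bk(y,\cdot)\,dR(y)$, and the MMD is $\Delta(R,Q)=\|\bmu_R-\bmu_Q\|$. As in \cite{KC}, $N[\theta]$ denotes the embedding of $\Nor(\theta)$.

\begin{definition}{(Radial kernel)}
We call $\bk$ radial if $\bk(x,y)=\E\exp(-\sigma\|x-y\|^2)$ for a random variable $\sigma>0$ with $\E\sigma^4<\infty$.
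\end{definition}

This covers the bounded kernels named in \cite{KC}: the Gaussian kernels ($\sigma$ constant) and the Student kernels ($\sigma$ Gamma distributed). \emph{The kernel is radial throughout the paper, except in Theorem~\ref{th.bound}(i).}

The map $N$ then has a derivative $D_\theta N:\mathcal E\to H(\bk)$ (Lemma~\ref{lem.fourier}). For $\theta=(m,\Sigma)$, define
\begin{align*}
\Psi_\theta(y)&=\bigl(y-m,\ (y-m)^{\otimes2}-\Sigma\bigr),\\
\xi_\theta(y)&=\bk(y,\cdot)-N[\theta]-D_\theta N[\Psi_\theta(y)] .
\end{align*}

\section{Kernel normality test}\label{sec.test}

\subsection{Test statistic}

Let $\tilde\theta$ be any estimator with values in $\Theta_0$, and set $\hD=\|\bmu_{\hat P}-N[\tilde\theta]\|$. The test rejects $\mathbf H_0$ when $n\hD^2$ exceeds a critical value $\hq\ge0$, so its Type-II error is
\[
\beta_n(P)=\Prb(n\hD^2\le\hq).
\]
By the \emph{full normality test} we mean the case $\Theta_0=\Theta$ and $\tilde\theta=\hth$, where $\hth$ is the mean and covariance of $\hat P$. The rest of this section concerns this case.

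\subsection{Estimation of the critical value}

Given $B$ replications of the statistic, with $(1-\alpha)B\ge1$, the critical value $\hq$ is the $\lfloor(1-\alpha)B\rfloor$-th smallest one. Thus
\begin{equation}\label{eq.J}
\hq>x\iff\text{at least $J=\lceil\alpha B\rceil+1$ replications exceed $x$.}
\end{equation}
Two ways of producing replications are considered in \cite{KC}.

\subsubsection{Classical parametric bootstrap}
Each replication is the statistic $n\hD^2$ of a new sample of size $n$ drawn from $\Nor(\hth)$. The parameters are estimated again on this sample.

\subsubsection{Fast parametric bootstrap}
This method adapts \cite{KY}. Each replication uses new i.i.d.\ multipliers $Z_1,\dots,Z_n$ with mean $0$, variance $1$ and average $\bar Z$, and equals
\begin{equation}\label{eq.fast}
\Bigl\|n^{-1/2}\sum_{i=1}^n(Z_i-\bar Z)\,\xi_{\hth}(Y_i)\Bigr\|^2 .
\end{equation}

\subsection{Behaviour under the null hypothesis}

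Let $G_\theta$ be a centred Gaussian element of $H(\bk)$ with the same covariance as $\xi_\theta(Y)$, where $Y\sim\Nor(\theta)$. We use the following notation:
\begin{itemize}
\item $p_{n,\theta}(x)$ is the probability that $n\hD^2>x$ when $P=\Nor(\theta)$,
\item $p_\theta(x)=\Prb(\|G_\theta\|^2>x)$, and $q_\theta$ is the $1-\alpha$ quantile of $\|G_\theta\|^2$,
\item $\lambda_\theta$ is the largest eigenvalue of the covariance of $G_\theta$.
\end{itemize}
If $\Sigma\ne0$, then $\lambda_\theta>0$ by Lemma~\ref{lem.fourier}. In that case $p_\theta$ is continuous and strictly decreasing on $[0,\infty)$.

\begin{proposition}{(Null tails)}\label{prop.null}
\begin{enumerate}
\item[(i)] There is an absolute constant $\kappa$ such that $p_{n,\theta}(x)\le e^{1-x/\kappa}$ for all $n$, $\theta$ and $x$.
\end{enumerate}
Moreover, let $\theta_n\to\theta=(m,\Sigma)$ with $\Sigma\ne0$. Then
\begin{enumerate}
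\item[(ii)] $p_{n,\theta_n}(x)\to p_\theta(x)$ for every $x>0$,
\item[(iii)] $\log p_{n,\theta_n}(x_n)\sim-x_n/(2\lambda_\theta)$ whenever $x_n\to\infty$ and $x_n/n\to0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app.null}. For a constant sequence $\theta_n$, (ii) is the limit theorem of \cite{KC,MN}. By (ii), the classical bootstrap critical value tends to $q_\theta$ in probability under $\Nor(\theta)$ as $n,B\to\infty$. Its Type-I error therefore tends to $\alpha$. If $\Sigma=0$, the test never rejects.

\section{Test performances}\label{sec.perf}

\subsection{A finite-sample bound for the Type-II error}

Two quantities govern the results:
\begin{itemize}
\item $K(P)=\inf_{Q\in\mathcal P_0}\KL(Q,P)\in[0,+\infty]$,
\item $K_L(P)=\inf_{Q\in\mathcal P_0}\inf_{R\ll P}\{\KL(R,P)+L\,\Delta(R,Q)\}$, for $L>0$.
\end{itemize}
The inner infimum interpolates between the MMD and the Kullback--Leibler divergence. Divergences of this type are studied in \cite{Birrell}.

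\begin{theorem}{(Type-II error)}\label{th.bound}
Let $n\ge1$ and $L>0$, and let $P$ be any distribution on $\hsp$.
\begin{enumerate}
\item[(i)] Let $\bk$ be any continuous kernel such that $N$ is defined on $\Theta_0$ and $\bk(Y,Y)\le M$ $P$-almost surely. For every estimator $\tilde\theta$, every critical value $\hq$ and every $c\ge0$,
\[
\beta_n(P)\le\Prb(\hq>c)+\exp\Bigl(-nK_L(P)+L\sqrt n\,\bigl(\sqrt M+\sqrt c\bigr)\Bigr).
\]
\item[(ii)] For the full normality test with the classical parametric bootstrap,
\[
\beta_n(P)\le2\exp\Bigl(-nK_L(P)+L\sqrt n\,\Bigl(1+\sqrt{\kappa\log(e^2/\alpha)}\Bigr)+\frac{\kappa L^2n}{2\alpha B}\Bigr).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.bound}. Unlike \eqref{eq.KC}, these bounds have no asymptotic remainder. They need no moment of $P$, no differentiability of the estimator, and no independence between $\hq$ and $\hD$.

A bound of the same shape as \eqref{eq.KC} is a special case. Let $v_P=\sup_{\|f\|\le1}\mathrm{Var}_Pf(Y)$, and suppose that
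\[
x=\inf_{Q\in\mathcal P_0}\Delta(P,Q)-(\sqrt M+\sqrt c)/\sqrt n
\]
is positive. For $Q\in\mathcal P_0$, take a unit vector $f$ with $Qf-Pf=\Delta(P,Q)$. The entropy inequality gives $\KL(R,P)+L\Delta(R,Q)\ge L\Delta(P,Q)-\log Pe^{L(f-Pf)}$. Bernstein's bound on the last term and the best choice of $L$ then turn (i) into
\[
\Prb(n\hD^2\le c)\le\exp\Bigl(-\frac{nx^2}{2v_P+4\sqrt M\,x/3}\Bigr).
\]
Letting $L\to\infty$ instead gives the exact rate.

\begin{theorem}{(Optimal exponent)}\label{th.exponent}
Let $\Theta_0$ be closed in $\Theta$ and let $P\notin\mathcal P_0$.
\begin{enumerate}
\item[(i)] $K_L(P)$ increases to $K(P)$ as $L\to\infty$, and $K(P)>0$.
\item[(ii)] If $\hq\le c_n$ for a deterministic sequence $c_n=o(n)$, then
\[
\liminf_{n\to\infty}-n^{-1}\log\beta_n(P)\ge K(P).
\]
\item[(iii)] Consider any sequence of tests whose Type-I error has $\limsup$ less than $1$ at each $Q\in\mathcal P_0$. Its Type-II error satisfies $\limsup-n^{-1}\log\beta_n(P)\le K(P)$.
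\item[(iv)] For the full normality test with the classical parametric bootstrap and any $B=B_n\to\infty$, we have $-n^{-1}\log\beta_n(P)\to K(P)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.exponent}. Part (iii) is the converse half of Stein's lemma. The closedness assumption holds when the mean or the covariance is prescribed, and when the rank of the covariance is at most $r$.

The exponent $K(P)$ does not depend on the kernel, and it can exceed the exponent in \eqref{eq.KC} by an arbitrary factor. For the Laplace distribution on $\R$ and $\Theta_0=\Theta$, a direct minimization gives $K(P)=1/2-\log(\pi/2)$. By contrast, the exponent in \eqref{eq.KC} tends to $0$ as the parameter $\sigma$ of the Gaussian kernel grows, since $\Delta\to0$ and $m_P\to1$. If $P$ has bounded support and no atom, then no Gaussian distribution is absolutely continuous with respect to $P$. Hence $K(P)=+\infty$, and the error decays faster than any exponential. This is the case for atomless data embedded by a bounded kernel.

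\subsection{Second-order term and number of replications}

We now consider the full normality test. The next term of $\log\beta_n(P)$ depends on the kernel, the level and $B$. It involves
\begin{itemize}
\item $\Theta^*=\{\theta\in\Theta:\KL(\Nor(\theta),P)=K(P)\}$, which is nonempty and compact when $K(P)<\infty$,
\item $\rho(P)=\inf\{\|f\|:\ f\in H(\bk),\ dP\propto e^f\,dQ_0\text{ for some Gaussian }Q_0\}$, with $\inf\emptyset=+\infty$,
\item $\kl(\alpha,p)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}$.
\end{itemize}
Thus $\rho(P)$ is finite exactly when $P$ belongs to a kernel exponential family \cite{Sri} with a Gaussian base measure.

\begin{theorem}{(Second-order term)}\label{th.second}
Consider the full normality test with the classical parametric bootstrap and $B=B_n\to\infty$. Let $P$ be a non-Gaussian distribution without atoms such that $K(P)<\infty$.
\begin{enumerate}
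\item[(i)] If $B/\sqrt n\to\infty$, then
\[
\frac{\log\beta_n(P)+nK(P)}{\sqrt n}\longrightarrow\rho(P)\sup_{\theta\in\Theta^*}\sqrt{q_\theta}.
\]
\item[(ii)] If $B/\sqrt n\to b\in(0,\infty)$, then
\[
\frac{\log\beta_n(P)+nK(P)}{\sqrt n}\longrightarrow\sup_{\theta\in\Theta^*}\ \sup_{x\ge q_\theta}\Bigl\{\rho(P)\sqrt x-b\,\kl\bigl(\alpha,p_\theta(x)\bigr)\Bigr\}.
\]
\item[(iii)] If $B/\sqrt n\to0$, then
\[
\frac{\log\beta_n(P)+nK(P)}{n/B}\longrightarrow\frac{\rho(P)^2}{2\alpha}\sup_{\theta\in\Theta^*}\lambda_\theta .
\]
\end{enumerate}
Each limit is positive, and it is finite if and only if $\rho(P)<\infty$.
\end{theorem}

The proof is in Appendix~\ref{app.second}. The closest Gaussian distribution need not be unique, and the log-likelihood ratio need not have a finite variance.

Part (i) has the form found in \cite{HRK} for a simple null hypothesis on a finite alphabet, with the RKHS norm in place of a matrix norm. Estimating an infinite-dimensional mean and covariance affects this term only through the quantile $q_\theta$.

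Parts (ii) and (iii) give the price of simulating the critical value. Suppose that $\rho(P)<\infty$. Since $\kl(\alpha,p_\theta(x))=O((x-q_\theta)^2)$ near $q_\theta$, the inner supremum in (ii) is strictly larger than $\rho(P)\sqrt{q_\theta}$. So the effect of simulation is still visible when $B$ is of order $\sqrt n$, and it dominates for smaller $B$. Since $B_n$ may grow arbitrarily slowly in (iii), a diagonal argument also gives the exponent for a large \emph{fixed} $B$:
\[
\liminf_{n\to\infty}-\frac{\log\beta_n(P)}n=K(P)-\frac{\rho(P)^2\sup_{\Theta^*}\lambda_\theta}{2\alpha B}+o(1/B)\qquad(B\to\infty).
\]
The same holds for the $\limsup$. Hence $B$ changes the exponent itself, whereas in \eqref{eq.KC} it changes only the prefactor.

\subsection{The fast bootstrap}

The replications \eqref{eq.fast} are unbounded functions of the data. One observation of size $\sqrt n$ is enough to make the critical value of order $n$.

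\begin{proposition}\label{prop.fast}
Consider the full normality test on $\hsp=\R$, with $\alpha\le1/4$ and the fast bootstrap with standard Gaussian multipliers. Let $P_\nu$ be the Student distribution with $\nu$ degrees of freedom, scaled to have variance $1$. For every large enough $\nu$ there is $c>0$ such that
\[
\beta_n(P_\nu)\ge c\,n^{-\nu/2}\qquad\text{for all large $n$ and all $B\ge2$.}
\]
This remains true if $\hq$ is computed from an independent copy of the sample.
\end{proposition}

The proof is in Appendix~\ref{app.fast}. In this example the kernel is bounded and $m_P$ is finite. The assumptions under which \eqref{eq.KC} is stated therefore do not imply exponential decay.

The remedy is to replace $\hq$ by $\min(\hq,c_n)$, where $c_n\to\infty$ and $c_n=o(n)$. By Proposition~\ref{prop.null}(i), this raises the Type-I error of the full normality test by at most $e^{1-c_n/\kappa}$. By Theorem~\ref{th.exponent}(ii), the capped test reaches the exponent $K(P)$ at every alternative, whatever $B$ and the multipliers.

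\section{Conclusion}

With the classical bootstrap and $B\to\infty$, or with a capped fast bootstrap, the kernel normality test has the largest possible error exponent at every alternative and in every dimension. The choice of kernel acts at second order. For the classical bootstrap, this second-order term is determined by an RKHS norm and by the size of $B$ relative to $\sqrt n$.

Two questions remain. When $\rho(P)=\infty$, we have shown only that the second-order term is larger than $\sqrt n+n/B$. Its order should depend on how well $H(\bk)$ approximates the log-likelihood ratio. Also, Theorem~\ref{th.second} is limited to the full Gaussian family, and its analogue under a rank constraint is open.

\appendix

\section{Proofs}\label{app}

The letter $C$ denotes constants that depend only on $\bk$. The lemmas quoted below are proved in Appendix~\ref{app.aux}, independently of the rest. We also use the following known results.

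\begin{enumerate}
\item[(F1)] \cite{DE} The map $\KL(\cdot,P)$ is convex, has weakly compact sublevel sets and satisfies the chain rule. The divergence is the increasing limit of the divergences between finite-dimensional marginals. If $g$ is bounded below, then $Rg\le\KL(R,P)+\log Pe^g$.
\item[(F2)] \cite[Sections 2.7 and 6.4]{Bog} Let $Q=\Nor(m,\Sigma)$. Let $\Pol(Q)$ be the closure in $L^2(Q)$ of the polynomials of degree at most $2$ in finitely many coordinates. A Gaussian distribution is either equivalent or singular to $Q$. A distribution equivalent to $Q$ is Gaussian if and only if its log-density belongs to $\Pol(Q)$. Also, $\E_Q e^{t\|Y-m\|^2}\le(1-2t\,\Tr\Sigma)^{-1/2}$ for $0\le2t\,\Tr\Sigma<1$.
\item[(F3)] (Bernstein's inequality, \cite{PS}) Let $U_i$ be i.i.d.\ centred vectors in a separable Hilbert space with $\E[\|U_1\|^2e^{t\|U_1\|}]\le v$ for some $t>0$. Then
\[
\Prb\Bigl(\Bigl\|\sum_{i\le n}U_i\Bigr\|\ge z\Bigr)\le2\exp\Bigl(-\frac{z^2}{2nv+2z/t}\Bigr).
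\]
\item[(F4)] (Moderate deviations, \cite[Theorem 3.7.1]{DZ}) Suppose in addition that the space is finite-dimensional and that the covariance of $U_1$ has largest eigenvalue $\lambda>0$. If $x_n\to\infty$ and $x_n/n\to0$, then $\log\Prb(\|\sum_{i\le n}U_i\|^2>nx_n)\sim-x_n/(2\lambda)$.
\item[(F5)] \cite{Feige} If $U_i\ge0$ are independent with mean $1$, then $\Prb(\sum_{i\le n}U_i<n+1)\ge1/13$.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop.null}}\label{app.null}

\textbf{Part (i).} We use the representation in the proof of Lemma~\ref{lem.fourier}, in which elements of $H(\bk)$ are complex random variables on a space $\Omega'$. At almost every point of $\Omega'$, we can write $W(Y_j)=W(m)+sg_j$, where $s\ge0$ and the $g_j$ are i.i.d.\ standard normal. Let $\bar g$ and $v$ be their empirical mean and variance. At this point,
\[
|\bmu_{\hat P}-N[\hth]|=\Bigl|\frac1n\sum_je^{isg_j}-e^{is\bar g-s^2v/2}\Bigr| .
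\]
We have $se^{-s^2/2}\le1$. For $t,v\ge0$ we also have $|e^{-tv}-e^{-t}|\le1\wedge|v-1|$, by convexity if $v\le1$ and because $te^{-t}\le1$ if $v\ge1$. The modulus above is therefore at most
\[
\Bigl|\frac1n\sum_je^{isg_j}-e^{-s^2/2}\Bigr|+2|\bar g|+\min\Bigl(1,\Bigl|\frac1n\sum_jg_j^2-1\Bigr|\Bigr).
\]
By the Hoeffding, Gaussian and chi-square tail bounds, each of the three terms exceeds $t$ with probability at most $4e^{-nt^2/8}$. Hence $\E\exp(n|\bmu_{\hat P}-N[\hth]|^2/\kappa)\le e$ for an absolute constant $\kappa$. Now $\hD^2$ is the average of $|\bmu_{\hat P}-N[\hth]|^2$ over $\Omega'$. Jensen's inequality and Fubini's theorem give $\E e^{n\hD^2/\kappa}\le e$, and Markov's inequality gives (i).

\medskip\noindent\textbf{Part (ii).} Fix an orthonormal basis $(e_r)$ and i.i.d.\ standard normal variables $g_r$. Set
\[
Y=m+\sum_rg_r\Sigma^{1/2}e_r,\qquad Y^{(n)}=m_n+\sum_rg_r\Sigma_n^{1/2}e_r .
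\]
The operators $\Sigma_n^{1/2}$ tend to $\Sigma^{1/2}$ in operator norm. Their Hilbert--Schmidt norms tend to that of $\Sigma^{1/2}$, because $\Tr\Sigma_n\to\Tr\Sigma$. They therefore converge in Hilbert--Schmidt norm, and $Y^{(n)}\to Y$ in $L^2$.

By Lemma~\ref{lem.fourier}(i), $\xi^{(n)}=\xi_{\theta_n}(Y^{(n)})$ tends to $\xi=\xi_\theta(Y)$ in probability. By (F2), there is $t>0$ such that $\E e^{4t\|U\|}$ is bounded uniformly in $n$ for $U=\xi$, $\xi^{(n)}$ and $\Psi_{\theta_n}(Y^{(n)})$. These three vectors are centred. In particular $\xi^{(n)}\to\xi$ in $L^2$.

Take $n$ independent copies of this coupling, and let $\hat u=n^{-1}\sum_i\Psi_{\theta_n}(Y_i^{(n)})$. By Lemma~\ref{lem.fourier}(iii), the statistic of the sample $(Y_i^{(n)})$ satisfies
\begin{equation}\label{eq.lin}
\Bigl|\sqrt n\,\hD-\Bigl\|n^{-1/2}\sum_i\xi_i^{(n)}\Bigr\|\Bigr|\le C\sqrt n\,\|\hat u\|^2\qquad\text{if }\|\hat u\|\le1 .
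\end{equation}
We have $\E\|\hat u\|^2=O(1/n)$, and $n^{-1/2}\sum_i(\xi_i^{(n)}-\xi_i)\to0$ in $L^2$. The central limit theorem in $H(\bk)$ gives (ii).

\medskip\noindent\textbf{Part (iii).} Let $\pi_d$ be the projection on the first $d$ eigenvectors of the covariance of $\xi$, and let $U^{(n)}=\xi^{(n)}-\pi_d\xi$. By uniform integrability, $\E[\|U^{(n)}\|^2e^{t\|U^{(n)}\|}]$ has a limit $v_d$ as $n\to\infty$, and $v_d\to0$ as $d\to\infty$. For $\eta\in(0,1/2)$, (F3) gives, for large $n$,
\begin{align*}
\Prb\Bigl(\Bigl\|n^{-1/2}\sum_iU_i^{(n)}\Bigr\|>\eta\sqrt{x_n}\Bigr)&\le2\exp\Bigl(-\frac{\eta^2x_n}{2v_d+o(1)}\Bigr),\\
\Prb\bigl(C\sqrt n\,\|\hat u\|^2>\eta\sqrt{x_n}\bigr)&\le2\exp(-c_\eta\sqrt{nx_n}),
\end{align*}
with $c_\eta>0$. The second event contains $\{\|\hat u\|>1\}$ for large $n$. If $d$ is large enough, both probabilities are $o(e^{-2x_n/\lambda_\theta})$. Outside these two events, \eqref{eq.lin} shows that $\sqrt n\,\hD$ is within $2\eta\sqrt{x_n}$ of $\|n^{-1/2}\sum_i\pi_d\xi_i\|$. Apply (F4) at the levels $(1\pm2\eta)^2x_n$, and let $\eta\to0$. \qed

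\subsection{Proof of Theorem \ref{th.bound}}\label{app.bound}

Apply Lemma~\ref{lem.sanov} to $P$ and $s(y)=\bk(y,\cdot)$. The resulting function $\Phi$ is $L$-Lipschitz, and $\E e^{n\Phi(\bmu_{\hat P})}\le e^{L\sqrt{nM}}$. For $F\subseteq\Theta_0$, set $K_L(P;F)=\inf_{\theta\in F}\Phi(N[\theta])$, so that $K_L(P;\Theta_0)=K_L(P)$. If $\tilde\theta\in F$, then $\Phi(\bmu_{\hat P})\ge K_L(P;F)-L\hD$. Hence
\begin{equation}\label{eq.master}
\ind\{n\hD^2\le\hq,\ \tilde\theta\in F\}\le\exp\bigl(n\Phi(\bmu_{\hat P})-nK_L(P;F)+L\sqrt{n\hq}\,\bigr).
\end{equation}
Taking $F=\Theta_0$ and integrating over $\{\hq\le c\}$ proves (i).

For the classical bootstrap, the law of $\hq$ given the data depends only on $\hth$. Write $\Prb^*_\theta$ and $\E^*_\theta$ for this law and its expectation when $\hth=\theta$. By \eqref{eq.J} and $J\ge\alpha B$,
\begin{equation}\label{eq.binom}
p_{n,\theta}(x)^J\le\Prb^*_\theta(\hq>x)\le\binom BJp_{n,\theta}(x)^J\le\bigl(e\,p_{n,\theta}(x)/\alpha\bigr)^J .
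\end{equation}
Let $x_\alpha=\kappa\log(e^2/\alpha)$. Proposition~\ref{prop.null}(i) gives $\Prb^*_\theta(\hq>x_\alpha+z)\le e^{-\alpha Bz/\kappa}$ for $z\ge0$. So $\hq$ is stochastically smaller than $x_\alpha+\kappa\zeta/(\alpha B)$, where $\zeta$ is standard exponential. Since $a\sqrt\zeta\le(a^2+\zeta)/2$ and $\E e^{\zeta/2}=2$, we get, for all $\theta$ and all $t>0$,
\begin{equation}\label{eq.mgf}
\Lambda_n(\theta,t):=\log\E^*_\theta e^{t\sqrt{n\hq}}\le\log2+t\sqrt{nx_\alpha}+\frac{\kappa t^2n}{2\alpha B}.
\end{equation}
Integrate \eqref{eq.master}, first over the bootstrap and then over the data, with $M=1$. For measurable $F$ this gives
\begin{equation}\label{eq.local}
\Prb(n\hD^2\le\hq,\ \hth\in F)\le2\exp\Bigl(-nK_L(P;F)+L\sqrt n\,(1+\sqrt{x_\alpha})+\frac{\kappa L^2n}{2\alpha B}\Bigr).
\end{equation}
The case $F=\Theta$ is (ii). \qed

\subsection{Proof of Theorem \ref{th.exponent}}\label{app.exponent}

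For a closed set $F\subseteq\Theta_0$, let $K(P;F)=\inf_{\theta\in F}\KL(\Nor(\theta),P)$. We claim that
\begin{equation}\label{eq.limit}
K_L(P;F)\uparrow K(P;F),\quad\text{and the infimum $K(P;F)$ is attained if it is finite.}
\end{equation}
Clearly $K_L(P;F)$ is nondecreasing in $L$ and at most $K(P;F)$. Suppose that its limit $K_\infty$ is finite. Choose $\theta_j\in F$ and $R_j$ such that
\[
\KL(R_j,P)+j\,\Delta(R_j,\Nor(\theta_j))\le K_\infty+1/j .
\]
By (F1), a subsequence of $(R_j)$ converges weakly to some $R$ with $\KL(R,P)\le K_\infty$. Along it, $\Delta(R_j,R)\to0$, because $\bk$ is bounded and continuous. Hence $\Delta(\Nor(\theta_j),R)\to0$. By Lemma~\ref{lem.closed}, $R=\Nor(\theta)$ with $\theta=\lim\theta_j\in F$. This proves \eqref{eq.limit}, and (i) follows. The same argument with $R_j=\Nor(\theta_j)$ shows that the set of minimizers is compact.

For (ii), apply Theorem~\ref{th.bound}(i) with $c=c_n$. Let $n\to\infty$ and then $L\to\infty$.

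For (iii), take $Q\in\mathcal P_0$ with $\KL(Q,P)<\infty$, and let $A_n$ be the event that the test accepts. For $\eta>0$, the law of large numbers gives
\[
\beta_n(P)\ge\E_Q\Bigl[\ind_{A_n}\prod_i\frac{dQ}{dP}(Y_i)^{-1}\Bigr]\ge e^{-n(\KL(Q,P)+\eta)}\bigl(\Prb_Q(A_n)-o(1)\bigr).
\]
Since $\liminf\Prb_Q(A_n)>0$, (iii) follows.

Finally, (iv) follows from Theorem~\ref{th.bound}(ii) together with (i) and (iii). \qed

\subsection{Proof of Theorem \ref{th.second}}\label{app.second}

Write $K=K(P)$ and $\rho=\rho(P)$. Since $P$ has no atom, every $\theta\in\Theta^*$ has a nonzero covariance. We treat the three cases together, using a scale $a_n$ and a function $I_\theta$ on $(0,\infty)$.
\begin{itemize}
\item In cases (i) and (ii), let $a_n=\sqrt n$. Set $I_\theta(y)=0$ for $y\le\sqrt{q_\theta}$, and $I_\theta(y)=b\,\kl(\alpha,p_\theta(y^2))$ otherwise, where $b=\infty$ in case (i).
\item In case (iii), let $a_n=n/B$ and $I_\theta(y)=\alpha y^2/(2\lambda_\theta)$.
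\end{itemize}
In all cases $a_n=o(n)$, $n/B=O(a_n)$, and $a_n\ge\sqrt n$ for large $n$. Set
\[
\Lambda_\theta(t)=\sup_{y>0}\{ty-I_\theta(y)\},\qquad\Lambda(t)=\sup_{\theta\in\Theta^*}\Lambda_\theta(t),
\]
with the value $+\infty$ at $t=+\infty$. The three limits in the theorem can all be written as
\[
a_n^{-1}\bigl(\log\beta_n(P)+nK\bigr)\to\Lambda(\rho).
\]

In Steps 1 to 4, fix $\theta\in\Theta^*$, and write $Q=\Nor(\theta)$, $\xi=\xi_\theta$ and $\Psi=\Psi_\theta$. Let $X=K-\log(dQ/dP)$. Then $X\in L^1(Q)$, $QX=0$, and
\begin{equation}\label{eq.change}
dP\ge e^{X-K}\,dQ,\qquad\text{with equality if }P\ll Q .
\end{equation}
In particular $Qe^X<\infty$, so the positive part of $X$ is in $L^2(Q)$.

\begin{enumerate}
\item \textbf{Deviations of the critical value}

Let $V_n=\sqrt{n\hq}/a_n$. The test accepts if and only if $n\hD\le a_nV_n$. We claim that for every sequence $\theta_n\to\theta$ and every $y>0$ with $y\ne\sqrt{q_\theta}$,
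\begin{equation}\label{eq.ldp}
a_n^{-1}\log\Prb^*_{\theta_n}(V_n>y)\to-I_\theta(y).
\end{equation}

In cases (i) and (ii), this is the probability that a binomial variable with parameters $B$ and $p_{n,\theta_n}(y^2)$ is at least $J$. We have $J/B\to\alpha$, and $p_{n,\theta_n}(y^2)\to p=p_\theta(y^2)\in(0,1)$ by Proposition~\ref{prop.null}(ii). If $p>\alpha$, the probability tends to $1$. If $p<\alpha$, its logarithm is equivalent to $-B\,\kl(\alpha,p)$, by Chernoff's bound and Stirling's formula.

In case (iii), the event is $\{\hq>x_n\}$ with $x_n=y^2n/B^2$. Here $x_n\to\infty$ and $x_n/n\to0$. By \eqref{eq.binom} and Proposition~\ref{prop.null}(iii), the logarithm of its probability is equivalent to $-\alpha Bx_n/(2\lambda_\theta)=-a_nI_\theta(y)$. This proves \eqref{eq.ldp}.

By \eqref{eq.mgf}, for each $t$ the ratio $\Lambda_n(\theta',t)/a_n$ is bounded uniformly in $n$ and $\theta'$. Markov's inequality and \eqref{eq.ldp} then show that $\Lambda$ is finite on $(0,\infty)$. It is also positive and convex, hence continuous.

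Let $t,\eta>0$. Take a grid $0<y_0<\dots<y_d$ that avoids $\sqrt{q_\theta}$, with $y_0$ and all the gaps at most $\eta$. Then
\[
e^{\Lambda_n(\theta_n,t)}\le e^{ta_ny_0}+\sum_{l<d}e^{ta_ny_{l+1}}\,\Prb^*_{\theta_n}(V_n>y_l)+e^{\Lambda_n(\theta_n,2t)-ta_ny_d}.
\]
The last term is at most $1$ if $y_d$ is large. So \eqref{eq.ldp} gives $\limsup\Lambda_n(\theta_n,t)/a_n\le\Lambda_\theta(t)+t\eta$. Since $\eta$ and the sequence $\theta_n\to\theta$ are arbitrary,
\begin{equation}\label{eq.laplace}
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup_{\|\theta'-\theta\|\le\varepsilon}\frac{\Lambda_n(\theta',t)}{a_n}\le\Lambda_\theta(t).
\end{equation}

\item \textbf{Lower bound}

Let $\rho_0=\inf\{\|f\|:X=\langle f,\xi\rangle\ Q\text{-a.s.}\}$. We first check that $\rho_0\ge\rho$ if $P\ll Q$. Suppose that $X=\langle f,\xi\rangle$. By Lemma~\ref{lem.fourier}(ii), $X=f-p$ with $p\in\Pol(Q)$. Since $f$ is bounded, $e^{-p}$ is $Q$-integrable, and $dQ_0\propto e^{-p}\,dQ$ is Gaussian by (F2). By \eqref{eq.change}, $dP\propto e^f\,dQ_0$, so $\|f\|\ge\rho$.

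If $P\ll Q$, set $j=0$ and $D=\emptyset$. Otherwise, choose a bounded Borel set $D$ with $Q(D)=0<P(D)$, and set $j=\lceil a_n/\sqrt{\log(n/a_n)}\rceil$. In both cases $j=o(a_n)$.

Split the first $n-j$ observations into $\ell=\lfloor a_n^2/n\rfloor$ blocks whose sizes $n_1,\dots,n_\ell$ differ by at most one. We have $\ell=1$ in cases (i) and (ii), and $\ell\to\infty$ in case (iii). In all cases $\ell=o(a_n)$ and the block sizes tend to infinity. Moreover, $a_n'=\sum_l\sqrt{n_l}$ satisfies $a_n'\le a_n$ and $a_n'\sim a_n$.

Fix $y\ne\sqrt{q_\theta}$ with $I_\theta(y)<\infty$. Take $0<y'<y$ and a real number $t<\rho_0y'$. By Lemma~\ref{lem.lower} and Chebyshev's inequality, there are constants $A,\delta>0$ such that, for large $n$ and every block $l$, the event
\[
\Bigl\|\sum\xi(Y_i)\Bigr\|<y'\sqrt{n_l},\quad\sum X(Y_i)>t\sqrt{n_l},\quad\Bigl\|\sum\Psi(Y_i)\Bigr\|\le A\sqrt{n_l}
\]
has probability at least $\delta$ under $Q$. Here the sums run over the block.

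Let $E_n$ be the event that this happens in every block, that the first $n-j$ observations avoid $D$, and that the last $j$ fall in $D$. By \eqref{eq.change}, with the convention $0^0=1$,
\[
\Prb(E_n)\ge e^{-nK+ta_n'}\,\delta^\ell\,P(D)^j .
\]
The functions $\xi$ and $\Psi$ are bounded on $D$. On $E_n$ we therefore have $n\|\hat P\xi\|\le(y'+o(1))a_n$ and $\|\hat P\Psi\|=O(a_n/n)$. By Lemma~\ref{lem.fourier}(iii), $\|\hth-\theta\|=O(a_n/n)$ and, for large $n$,
\[
n\hD\le(y'+o(1))a_n+O(a_n^2/n)\le ya_n .
\]
By \eqref{eq.ldp}, the test then accepts with conditional probability at least $e^{-a_n(I_\theta(y)+o(1))}$, uniformly on $E_n$. The test is symmetric in the observations, and the $\binom nj$ possible positions of the observations in $D$ give disjoint events. Hence
\[
\log\beta_n(P)+nK\ge a_n\bigl(t-I_\theta(y)-o(1)\bigr)+\log\Bigl[\binom njP(D)^j\Bigr].
\]
If $P\ll Q$, the last term is $0$, and we let $y'\uparrow y$ and $t\uparrow\rho_0y$. Otherwise, the last term is at least $j\log(nP(D)/j)$, and its ratio to $a_n$ tends to $+\infty$. In both cases, taking the supremum over $y$ and then over $\theta$ gives
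\[
\liminf a_n^{-1}\bigl(\log\beta_n(P)+nK\bigr)\ge\Lambda(\rho).
\]
This proves the theorem when $\rho=\infty$. From now on, $dP\propto e^f\,dQ_0$ with $f\in H(\bk)$ and $Q_0$ Gaussian.

\item \textbf{Use the optimality of $Q$}

Since $Q\ll P\ll Q_0$, (F2) shows that $Q$, $Q_0$ and $P$ are equivalent and that $X-f\in\Pol(Q)$. In particular $X\in L^2(Q)$.

Let $p$ be a $Q$-centred polynomial of degree at most $2$ in finitely many coordinates. For small $|s|$, the distribution $dQ^{s}\propto e^{sp}\,dQ$ is Gaussian, so
\[
K\le\KL(Q^{s},P)=\KL(Q^{s},Q)-Q^{s}X+K=K-s\,Q(pX)+O(s^2).
\]
Hence $X$ is orthogonal to $\Pol(Q)$. By Lemma~\ref{lem.fourier}(ii), the function $X-\langle f,\xi\rangle$ belongs both to $\Pol(Q)$ and to its orthogonal complement. Therefore
\begin{equation}\label{eq.X}
X=\langle f,\xi\rangle\qquad Q\text{-a.s.}
\end{equation}
This holds for every admissible $f$. Since $P\ne Q$, we have $X\ne0$, and so $\rho>0$.

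Next, let $R$ satisfy $\KL(R,Q)<\infty$. By (F1) and (F2), $R$ has a finite second moment. Let $\Gamma$ be the Gaussian distribution with the same mean and covariance. Then $\KL(\Gamma,Q)\le\KL(R,Q)$. For finite-dimensional marginals this is the maximum entropy property of Gaussian distributions, and (F1) allows us to pass to the limit. Moreover,
\[
K\le\KL(\Gamma,P)=\KL(\Gamma,Q)-\Gamma X+K .
\]
Let $r=r_\theta$ be the remainder defined in Lemma~\ref{lem.fourier}(iii). Applying \eqref{eq.identity} to $\Gamma$ and using \eqref{eq.X}, we get $\Gamma X=\langle f,r(R\Psi)\rangle$. Thus
\begin{equation}\label{eq.rKL}
\langle f,r(R\Psi)\rangle\le\KL(R,Q).
\end{equation}

\item \textbf{Upper bound near $\theta$}

Let $\hat u=\hat P\Psi$ and $0<\varepsilon\le1/2$. Since $\hat u$ is a continuous function of $\hth$, the event $\{\|\hat u\|<\varepsilon\}$ can be written $\{\hth\in U_\varepsilon\}$, where $U_\varepsilon$ is an open neighbourhood of $\theta$. By Lemma~\ref{lem.fourier}(iii), $U_\varepsilon$ lies within distance $4\varepsilon$ of $\theta$.

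By \eqref{eq.X} and \eqref{eq.identity},
\[
\sum_iX(Y_i)=n\langle f,\bmu_{\hat P}-N[\hth]\rangle+n\langle f,r(\hat u)\rangle .
\]
When the test accepts, the first term is at most $\|f\|\sqrt{n\hq}$. So \eqref{eq.change}, which is now an equality, gives
\begin{equation}\label{eq.split}
e^{nK}\,\Prb(n\hD^2\le\hq,\ \hth\in U_\varepsilon)\le\E_Q\bigl[e^{n\langle f,r(\hat u)\rangle}\ind_{\|\hat u\|<\varepsilon}\bigr]\sup_{\theta'\in U_\varepsilon}e^{\Lambda_n(\theta',\|f\|)} .
\end{equation}

It remains to bound the first factor, which comes from the estimation of the parameters. By Lemma~\ref{lem.fourier}(iii), the function $\langle f,r(\cdot)\rangle$ vanishes at $0$ and is $L$-Lipschitz for arguments of norm at most $2\varepsilon$, where $L=2C\varepsilon\|f\|$. Let $\Phi$ be the function of Lemma~\ref{lem.sanov} for $Q$, $s=\Psi$ and this value of $L$. By (F2), the lemma applies when $\varepsilon$ is small. We claim that
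\[
\langle f,r(\hat u)\rangle\le\Phi(\hat u)\qquad\text{if }\|\hat u\|<\varepsilon .
\]
Indeed, let $\KL(R,Q)<\infty$. If $\|R\Psi\|\le2\varepsilon$, then \eqref{eq.rKL} gives $\langle f,r(\hat u)\rangle\le\KL(R,Q)+L\|\hat u-R\Psi\|$. If $\|R\Psi\|>2\varepsilon$, then $\langle f,r(\hat u)\rangle\le L\varepsilon\le L\|\hat u-R\Psi\|$. This proves the claim.

By Lemma~\ref{lem.sanov}, the first factor in \eqref{eq.split} is at most $e^{L\sqrt{nv}}$, and $L\sqrt v\to0$ as $\varepsilon\to0$. Together with \eqref{eq.laplace}, this shows that for every $\eta>0$ there is $\varepsilon>0$ such that, for large $n$,
\begin{equation}\label{eq.near}
\Prb(n\hD^2\le\hq,\ \hth\in U_\varepsilon)\le\exp\bigl(-nK+a_n(\Lambda(\|f\|)+\eta)\bigr).
\end{equation}

\item \textbf{Discard the other parameters}

Cover the compact set $\Theta^*$ by finitely many open neighbourhoods that satisfy \eqref{eq.near}. Let $F$ be the complement of their union in $\Theta$. It is closed and disjoint from $\Theta^*$, so \eqref{eq.limit} gives $K_L(P;F)>K$ for some $L$. Since $B\to\infty$, \eqref{eq.local} gives $\Prb(n\hD^2\le\hq,\ \hth\in F)=o(e^{-nK})$. Therefore
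\[
\limsup a_n^{-1}\bigl(\log\beta_n(P)+nK\bigr)\le\Lambda(\|f\|)+\eta .
\]
Let $\eta\to0$ and $\|f\|\to\rho$, and use the continuity of $\Lambda$. \qed
\end{enumerate}

\subsection{Proof of Proposition \ref{prop.fast}}\label{app.fast}

Let $N'(v)$ be the derivative of $v\mapsto N[0,v]$. It is continuous, and it is nonzero by \eqref{eq.fourier}. Hence $\|N[0,1+s]-N[0,1]\|\sim s\|N'(1+s)\|$ as $s\to0$. Also, $\bmu_{P_\nu}\to N[0,1]$ as $\nu\to\infty$. We can therefore choose $s_0>0$ small such that, for all large $\nu$ and all $s\in[s_0,2s_0]$,
\begin{equation}\label{eq.choice}
\max\bigl(\|\bmu_{P_\nu}-N[0,1+s]\|,\ \|\bmu_{P_\nu}-N[0,1]\|\bigr)\le1.05\,s\,\|N'(1+s)\| .
\end{equation}
Fix such a $\nu>4$. The event that $Y_1=\sqrt{ns}$ for some $s\in[s_0,2s_0]$ has probability at least $c'n^{-\nu/2}$, with $c'>0$. We condition on such a value of $Y_1$.

Put $w_i=\xi_{\hth}(Y_i)-\hat P\xi_{\hth}$, and note that $\hat P\xi_{\hth}=\bmu_{\hat P}-N[\hth]$ is bounded. By the law of large numbers for $Y_2,\dots,Y_n$ and Lemma~\ref{lem.fourier}(i),
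\[
\hth\to(0,1+s),\qquad\hD\to\|\bmu_{P_\nu}-N[0,1+s]\|,\qquad w_1/n\to-sN'(1+s)
\]
in probability, uniformly in $s$. By \eqref{eq.choice}, the inequality $\sqrt n\,\hD<1.1\,\|w_1\|/\sqrt n$ holds with conditional probability tending to $1$. The same is true if $\hD$ is computed from an independent sample, because it then tends to $\|\bmu_{P_\nu}-N[0,1]\|$.

Given the data, the replication \eqref{eq.fast} is the squared norm of the centred Gaussian vector $n^{-1/2}\sum_iZ_iw_i$. Its component along $w_1$ has variance at least $\|w_1\|^2/n$. On the event above, each replication therefore exceeds $n\hD^2$ with probability at least $\Prb(|Z_1|\ge1.1)>0.27$. By \eqref{eq.J}, the test accepts with conditional probability at least
\[
\Prb\bigl(\mathrm{Bin}(B,0.27)\ge\lceil B/4\rceil+1\bigr).
\]
This is positive for each $B\ge2$ and tends to $1$ as $B\to\infty$, so it is bounded away from $0$. \qed

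\subsection{Auxiliary results}\label{app.aux}

\begin{lemma}{(Quantitative Sanov bound)}\label{lem.sanov}
Let $s$ be a measurable map from $\hsp$ to a separable Hilbert space. Let $L>0$, and suppose that $v=P[\|s\|^2e^{L\|s\|}]/P[e^{-L\|s\|}]$ is finite. Define
\[
\Phi(u)=\inf\{\KL(R,P)+L\|u-Rs\|:\ \KL(R,P)<\infty\}.
\]
Then $\Phi$ is $L$-Lipschitz, and $\E_Pe^{n\Phi(\hat Ps)}\le e^{L\sqrt{nv}}$. If $\|s\|^2\le M$ $P$-almost surely, then $v$ may be replaced by $M$.
\end{lemma}

\begin{proof}
By (F1), $Rs$ exists whenever $\KL(R,P)<\infty$. The function $\Phi$ is finite and is an infimum of $L$-Lipschitz functions, so it is $L$-Lipschitz.

Let $\tilde\Prb$ be the distribution on $\hsp^n$ whose density with respect to $P^{\otimes n}$ is proportional to $e^{n\Phi(\hat Ps)}$, and let $\tilde\E$ be its expectation. The exponent is $L$-Lipschitz in each $s(Y_i)$. So, given the other observations, $Y_i$ has a $P$-density at most $e^{L\|s\|}/P[e^{-L\|s\|}]$. Hence $\tilde\E\|s(Y_i)\|^2\le v$. In the bounded case it is also at most $M$.

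Let $R_i$ be the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ under $\tilde\Prb$, and let $\bar R=n^{-1}\sum_iR_i$. The chain rule and convexity give
\[
\KL(\tilde\Prb,P^{\otimes n})=\sum_i\tilde\E\,\KL(R_i,P)\ge n\,\tilde\E\,\KL(\bar R,P).
\]
By the definitions of $\tilde\Prb$ and $\Phi$,
\[
\log\E_Pe^{n\Phi(\hat Ps)}=n\,\tilde\E\,\Phi(\hat Ps)-\KL(\tilde\Prb,P^{\otimes n})\le L\,\tilde\E\Bigl\|\sum_i\bigl(s(Y_i)-R_is\bigr)\Bigr\| .
\]
The summands are martingale differences under $\tilde\Prb$, so they are orthogonal. The last expectation is therefore at most $(\sum_i\tilde\E\|s(Y_i)\|^2)^{1/2}$.
\end{proof}

The proof of the next lemma uses a Hilbert space version of the characteristic function form of the statistic in \cite{HZ}.

\begin{lemma}{(Gaussian embeddings)}\label{lem.fourier}
\begin{enumerate}
\item[(i)] There are linear maps $D_\theta N:\mathcal E\to H(\bk)$ such that, for all $\theta,\theta'\in\Theta$,
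\begin{gather*}
\|D_\theta N\|\le C,\qquad\|D_\theta N-D_{\theta'}N\|\le C\|\theta-\theta'\|,\\
\|N[\theta']-N[\theta]-D_\theta N[\theta'-\theta]\|\le C\|\theta'-\theta\|^2 .
\end{gather*}
\item[(ii)] Let $Q=\Nor(\theta)$ and $f\in H(\bk)$. Then $\langle f,\xi_\theta\rangle$ is orthogonal to $\Pol(Q)$, and $f-\langle f,\xi_\theta\rangle\in\Pol(Q)$. If $\Sigma\ne0$, then $\lambda_\theta>0$.
\item[(iii)] Let $R$ have a finite second moment, with mean and covariance $\theta(R)$, and let $u=R\Psi_\theta$. Then $r_\theta(u)=N[\theta(R)]-N[\theta]-D_\theta N[u]$ depends on $R$ only through $u$, and
\begin{equation}\label{eq.identity}
\bmu_R-N[\theta(R)]=R\xi_\theta-r_\theta(R\Psi_\theta).
\end{equation}
We have $r_\theta(0)=0$. If $u$ and $u'=R'\Psi_\theta$ have norms at most $\varepsilon\le1$, then $\|\theta(R)-\theta\|\le4\varepsilon$ and $\|r_\theta(u)-r_\theta(u')\|\le C\varepsilon\|u-u'\|$.
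\end{enumerate}
\end{lemma}

\begin{proof}
On a probability space $\Omega'$, let $W_0$ be an isonormal Gaussian process on $\hsp$, independent of $\sigma$. Set $W=\sqrt{2\sigma}\,W_0$. Then $\E e^{iW(x)-iW(y)}=\bk(x,y)$. So the map $\bk(y,\cdot)\mapsto e^{iW(y)}$ extends to an isometry from $H(\bk)$ into $L^2(\Omega';\mathbb C)$, viewed as a real Hilbert space. We identify $H(\bk)$ with its image.

For a trace-class operator $A=\sum_r\gamma_re_r^{\otimes2}$, with $(e_r)$ orthonormal, let $W_2(A)=\sum_r\gamma_rW(e_r)^2$. This is linear in $A$, since $W_2(A)/(2\sigma)-\Tr A$ is the double Wiener--It\^o integral of $A$. Put
\[
z(h,A)=iW(h)-W_2(A)/2 .
\]
The Gaussian moment formulas and $\E\sigma^4<\infty$ give $\|z(u)\|_{L^4}\le C\|u\|$. Hence $z$ extends linearly to $\mathcal E$. Note that $\mathrm{Re}\,z(\theta)\le0$ for $\theta\in\Theta$.

Write $Y\sim\Nor(\theta)$ as $m+\sum_r\sqrt{\gamma_r}\,g_re_r$, where $(\gamma_r,e_r)$ are the eigenpairs of $\Sigma$ and the $g_r$ are i.i.d.\ standard normal. Then $T=\sum_r\sqrt{\gamma_r}\,g_rW(e_r)$ is a jointly measurable version of $W(Y-m)$. At almost every point of $\Omega'$, $T$ is a linear form in the $g_r$ with variance $s^2=W_2(\Sigma)$. Integrating over the $g_r$ gives the first formula below, and we take the second as a definition:
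\begin{equation}\label{eq.fourier}
N[\theta]=e^{z(\theta)},\qquad D_\theta N[u]=e^{z(\theta)}z(u).
\end{equation}

(i) On the half-plane $\mathrm{Re}\,z\le0$, the exponential and its first two derivatives have modulus at most $1$. The three bounds follow from Taylor's formula, H\"older's inequality and the $L^4$ bound on $z$. If $u=(h,A)$ with $A\ge0$, then $D_\theta N[u]$ is a limit of difference quotients of $N$, so it lies in $H(\bk)$. By linearity and density, this holds for all $u\in\mathcal E$.

(ii) By \eqref{eq.fourier},
\[
\xi_\theta(Y)=e^{iW(m)}\Bigl[e^{iT}-e^{-s^2/2}\bigl(1+iT-(T^2-s^2)/2\bigr)\Bigr].
\]
The bracket is $e^{iT}$ minus the terms of degree at most $2$ of its Hermite expansion in the $g_r$. It is therefore orthogonal to $\Pol(Q)$, and Fubini's theorem gives the same for $\langle f,\xi_\theta\rangle$. The function $f-\langle f,\xi_\theta\rangle$ is a continuous affine function of $\Psi_\theta$. Truncating the series for $Y$ shows that it lies in $\Pol(Q)$. Finally,
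\[
\E\|\xi_\theta(Y)\|^2=\E\bigl[1-e^{-s^2}(1+s^2+s^4/2)\bigr],
\]
which is positive if $\Sigma\ne0$.

(iii) Write $u=(h,A)$. Then $\theta(R)=\theta+u-(0,h^{\otimes2})$, and \eqref{eq.identity} follows from the definition of $\xi_\theta$. Let $\theta_1=\theta(R)$ and $\theta_2=\theta(R')$. We have
\[
\|\theta_1-\theta_2-(u-u')\|=\|(0,h^{\otimes2}-h'^{\otimes2})\|\le3\varepsilon\|u-u'\| .
\]
Hence $\|\theta_1-\theta_2\|\le4\|u-u'\|$, and likewise $\theta_1$ and $\theta_2$ are within $4\varepsilon$ of $\theta$. Now
\begin{align*}
r_\theta(u)-r_\theta(u')={}&\bigl(N[\theta_1]-N[\theta_2]-D_{\theta_2}N[\theta_1-\theta_2]\bigr)+(D_{\theta_2}N-D_\theta N)[\theta_1-\theta_2]\\
&+D_\theta N[\theta_1-\theta_2-(u-u')] .
\end{align*}
By (i), each of the three terms has norm at most $C\varepsilon\|u-u'\|$.
\end{proof}

\begin{lemma}{(Limits of Gaussian distributions)}\label{lem.closed}
If $R$ is a probability distribution and $\Delta(\Nor(\theta_j),R)\to0$, then $R=\Nor(\theta)$ for some $\theta\in\Theta$, and $\theta_j\to\theta$.
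\end{lemma}

\begin{proof}
The squared MMD is the average over $\sigma$ of the squared MMDs of Gaussian kernels. So every subsequence has a further subsequence along which one of the latter tends to $0$. It is therefore enough to treat a constant $\sigma$. In that case, by \cite[Proposition 4.2]{KC},
\[
N[\theta_j](y)=c_j\exp\bigl(-\sigma\langle A_j(y-m_j),y-m_j\rangle\bigr),
\]
where $A_j=(I+2\sigma\Sigma_j)^{-1}$ and $c_j=\det(I+2\sigma\Sigma_j)^{-1/2}$.

These functions converge uniformly to $\bmu_R$, which is bounded away from $0$ on the unit ball. Hence $c_j$ is bounded away from $0$. Since $1+2\sigma\Tr\Sigma_j\le c_j^{-2}$, the traces are bounded, and so are the operators $A_j^{-1}$.

The quadratic polynomials $\log N[\theta_j]$ converge uniformly on the unit ball. Their coefficients therefore converge: $A_j$ in operator norm, $A_jm_j$ in $\hsp$, and the constant terms in $\R$. It follows that $\Sigma_j\to\Sigma$ in operator norm, $m_j\to m$, and $c_j\to c>0$. As the traces are bounded, $\Sigma$ is trace-class and $\Sigma_j\to\Sigma$ in Hilbert--Schmidt norm. Passing to the limit gives $\bmu_R=aN[m,\Sigma]$, with $a=c\det(I+2\sigma\Sigma)^{1/2}$.

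A finite measure $R'$ is determined by its embedding. Indeed, $e^{\sigma\|y\|^2}\bmu_{R'}(y)$ is the Laplace transform of $e^{-\sigma\|x\|^2}dR'(x)$ at $2\sigma y$, and it is finite everywhere. Hence $R=a\,\Nor(m,\Sigma)$, which forces $a=1$. Thus $\log\det(I+2\sigma\Sigma_j)\to\log\det(I+2\sigma\Sigma)$.

It remains to show that the traces converge. Let $\gamma_{j,r}$ be the $r$-th largest eigenvalue of $2\sigma\Sigma_j$. It converges to that of $2\sigma\Sigma$, and it is $O(1/r)$ uniformly in $j$. Since $0\le x-\log(1+x)\le x^2/2$ for $x\ge0$, dominated convergence applies to
\[
2\sigma\Tr\Sigma_j-\log\det(I+2\sigma\Sigma_j)=\sum_r\bigl(\gamma_{j,r}-\log(1+\gamma_{j,r})\bigr).
\]
This gives $\Tr\Sigma_j\to\Tr\Sigma$.
\end{proof}

\begin{lemma}\label{lem.lower}
Let $(\xi_i,X_i)$ be i.i.d.\ copies of a centred vector $(\xi,X)$ in $H(\bk)\times\R$, with $\E\|\xi\|^2<\infty$ and $\E\max(X,0)^2<\infty$. Let $\rho_0=\inf\{\|f\|:X=\langle f,\xi\rangle\text{ a.s.}\}\in[0,\infty]$. If $y>0$ and $t<\rho_0y$, then
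\[
\liminf_{n\to\infty}\Prb\Bigl(\Bigl\|\sum_{i\le n}\xi_i\Bigr\|<y\sqrt n,\ \sum_{i\le n}X_i>t\sqrt n\Bigr)>0 .
\]
\end{lemma}

\begin{proof}
Suppose first that $\E X^2<\infty$. Let $(G,V)$ be centred Gaussian with the covariance of $(\xi,X)$. Its support is a closed subspace $\mathcal S$. By the central limit theorem, it is enough to show that the open set $\{(x,v):\|x\|<y,\ v>t\}$ meets $\mathcal S$.

Assume that it does not. Then $t\ge0$, since $0\in\mathcal S$. By linearity, $|v|\le t\|x\|/y$ on $\mathcal S$. The Riesz theorem gives $f$ with $\|f\|\le t/y$ and $v=\langle f,x\rangle$ on $\mathcal S$. Hence $\E(X-\langle f,\xi\rangle)^2=\E(V-\langle f,G\rangle)^2=0$. This gives $\rho_0\le t/y$, a contradiction.

Suppose now that $\E X^2=\infty$. We may assume that $t\ge0$. For $\tau>0$, let $A=\{X\ge-\tau\}$. Since $X$ is centred and unbounded below, $c=\E[X\mid A]$ is positive. Set
\[
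X'=(X-c)\ind_A,\qquad\xi'=(\xi-\E[\xi\mid A])\ind_A .
\]
These are centred and square integrable. Let $(G',V')$ be centred Gaussian with the covariance of $(\xi',X')$.

The variable $X-X'$ is centred and at most $c$. By (F5) applied to $1-(X_i-X_i')/c$, the event $F_n=\{\sum_{i\le n}(X_i-X_i')>-c\}$ has probability at least $1/13$. This event is determined by the indices $i\le n$ with $X_i<-\tau$ and by the corresponding values of $X_i$. Given this information, $\sum_{i\le n}(\xi_i',X_i')$ is a sum of i.i.d.\ centred vectors whose law is that of $(\xi',X')$ given $A$. Their number is almost surely equivalent to $n\Prb(A)$. So the conditional law of $n^{-1/2}\sum_{i\le n}(\xi_i',X_i')$ tends to the law of $(G',V')$.

Applying Chebyshev's inequality to $\sum_i(\xi_i-\xi_i')$, we find that the $\liminf$ in the statement is at least
\[
\frac1{13}\,\Prb\bigl(\|G'\|<y/2,\ V'>t+1\bigr)-\frac4{y^2}\,\E\|\xi-\xi'\|^2 .
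\]
By symmetry, the probability here is at least $\frac12\bigl[\Prb(\|G'\|<y/2)-\Prb(|V'|\le t+1)\bigr]$.

Let $\tau\to\infty$. Then $\xi'\to\xi$ in $L^2$, so $G'$ tends in distribution to a centred Gaussian vector $G$ with the covariance of $\xi$. Also, $\mathrm{Var}\,V'\to\infty$. The lower bound therefore has $\liminf$ at least $\Prb(\|G\|<y/2)/26$, which is positive.
\end{proof}

\end{document}
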